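# A Classification of Binary Probabilistic Automata Closed under Deletion Channels

Claude

*Autonomous unpublished manuscript*

**Abstract.** A probabilistic finite-state automaton (PFSA) sent through a deletion channel becomes a hidden Markov source, which may or may not be generated by another PFSA. The binary first-order Markov chains, known as class M2, always remain PFSAs. We prove that no other binary source does. Outside M2, an $n$-state source yields a PFSA for fewer than $n^3/2$ deletion probabilities, however many states the new automaton is allowed. Every finite set of exceptional probabilities occurs. On three symbols the classification fails, since there are classes of every Markov order that are closed under deletion. As an application, we determine which increases of the deletion probability can be detected by a receiver who knows only that the sender uses some PFSA.

## I. Introduction

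The deletion channel removes each input symbol independently with probability $\delta$ and concatenates the rest. One of the few simple facts about it is that a first-order Markov input produces a first-order Markov output. Such inputs have been used in capacity bounds from Diggavi and Grossglauser [2] to the recent work of Aghajan and Duman [3]. Richer finite-state inputs are also in use, for instance the sources with up to 120 states of Papailiopoulos [4].

Asoodeh, Huang and Chattopadhyay [1] built a tamper-detecting communication scheme in which each message is a probabilistic finite-state automaton (PFSA). In a PFSA, the current state and the emitted symbol determine the next state, which gives closed forms for the entropy rate and the KL divergence. They showed that deletion produces a *generalized* PFSA, whose transitions need not be deterministic. They therefore worked in the two-parameter class M2 of binary first-order chains, which is closed under deletion, and they observed that this class is too small for their purposes.

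In this paper, we ask whether another choice was available: *which sources are still PFSAs after deletion?* Inspecting the transition matrices of the output does not settle this, because a different and much larger automaton could generate the same process.

We show that M2 is the only possibility on two symbols. If a binary hidden Markov source becomes a PFSA for infinitely many $\delta$, then it belongs to M2 (Theorem 2). Neither hypothesis can be dropped. Any prescribed finite set of values of $\delta$ is realized by a binary PFSA (Theorem 3), and on three symbols there are closed classes with arbitrarily long memory (Theorem 4). The same question governs tamper detection when the receiver has no list of automata. Extra deletions are undetectable exactly when they turn the sender's PFSA into another PFSA (Theorem 5).

The closest earlier results are of two kinds. On the channel side, Perets, Kozdoba and Mannor [5] give the closure of first-order chains on any alphabet, invert the effect of deletion, and note that this obstructs estimating $\delta$. On the automata side, Henter and Kleijn [6] give a sufficient condition for a hidden Markov source, such as a simple process disturbed by noise, to have infinitely many causal states. Holland [7] characterized the hidden Markov sources of finite Markov order. Béal, Gilburg, Jugé, Mairesse and Perrin [8] recently found the sharp bound on that order using exterior squares, and we use both their bound and that tool. To our knowledge, no converse to the closure of M2 was known.

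Section II recalls the facts about automata that we need, and Section III states the model. Section IV reduces the question to one about Markov order. Section V proves the classification, and Section VI gives the examples outside M2. Section VII treats tamper detection. Three proofs are deferred to the Appendix.

*Notation.* The alphabet $\mathcal X$ is finite, and $u,v,w$ are words over it. For matrices $(A_x)_{x\in\mathcal X}$ we write $A_w=A_{w_1}\cdots A_{w_m}$ and $A=\sum_xA_x$. The row space of $M$ is $\operatorname{row}M$. The exterior square acts on row vectors by $(y\wedge z)\Lambda^2M=yM\wedge zM$. It is multiplicative, its entries are the $2\times2$ minors of $M$, and it vanishes exactly when $\operatorname{rank}M\le1$. Throughout, $\varepsilon=1-\delta$.

## II. Probabilistic finite state automata

In this section, we define the sources and recall their linear algebra.

**Definition 1 (PFSA).** A *generalized PFSA* $g$ is a family of nonnegative square matrices $(\Gamma_x)_{x\in\mathcal X}$ whose sum $P$ is stochastic and irreducible. Its law is $p(w)=\pi\Gamma_w\mathbf 1$, where $\pi$ is the stationary row vector of $P$. It is a *PFSA* if every row of every $\Gamma_x$ has at most one nonzero entry. In that case $\mathsf P(s,x)$ denotes the probability of emitting $x$ in state $s$, and $\mathsf T(s,w)$ denotes the state reached from $s$ by emitting $w$.

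We identify machines that have the same law. Thus a source "is a PFSA" if some PFSA, of any size, generates it.

**Definition 2 (Order).** A stationary law $p$ has *order at most $k$* if it is a $k$-step Markov chain, that is,
$$p(uwv)\,p(w)=p(uw)\,p(wv)\qquad\text{for all }u,v\text{ and all }|w|=k.\tag{1}$$
Its *order* is the least such $k$.

A generalized PFSA of order at most $k$ is a PFSA, with the words of length $k$ and positive probability as its states. We write **M2** for the binary PFSAs of order at most one. This is the class of [1] together with its boundary cases, in which some transition probability vanishes.

**Definition 3 (Representation).** A *representation* of $p$ consists of a real row vector $\lambda$, real matrices $A_x$ and a real column vector $\gamma$ with $p(w)=\lambda A_w\gamma$ for all $w$. It is *minimal* if the rows $\lambda A_w$ span the whole space and so do the columns $A_w\gamma$. The size of a minimal representation is the *rank* of $p$.

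The following facts are known. Part (a) is classical [9], part (b) is due to Holland [7] (see [8, Theorem 4.4]), and part (c) is [8, Theorem 5.1].

**Proposition 1.** *Let $g$ be a generalized PFSA.*

*(a) It has a minimal representation, unique up to a change of basis. In a suitable basis, any representation of $g$ is block triangular with the minimal matrices as one diagonal block.*

*(b) It has order at most $k$ if and only if, in its minimal representation, $\operatorname{rank}A_w\le1$ for all $|w|=k$.*

*(c) If it has rank $d$ and finite order, then its order is at most $\binom d2$.*

The rank condition in (b) clearly implies (1) in any representation of any stationary law.

By (a), the rank of $g$ is at most its number of states. In a minimal representation, stationarity and consistency of $p$ give
$$\lambda A=\lambda,\qquad A\gamma=\gamma,\qquad\lambda\gamma=1.\tag{2}$$
The characteristic polynomial of $A$ divides that of $P$. Hence $A$ has spectral radius one, and $1$ is an algebraically simple eigenvalue.

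## III. System Model and Setup

Alice feeds an unending realization of $g$ into the deletion channel $\mathsf W(\delta)$, where $0\le\delta<1$. We denote the output source by $g(\delta)$. Two channels in series act as one:
$$g(\theta)(\delta)=g(\delta'),\qquad 1-\delta'=(1-\theta)(1-\delta).\tag{3}$$

**Definition 4 (Return set).** The *return set* of a generalized PFSA $g$ is
$$\mathcal R(g)=\{\delta\in(0,1):g(\delta)\text{ is a PFSA}\}.$$

As in [1], Eve may raise the deletion probability from its nominal value $\delta$ to some $\delta'<1$. By (3), this is the same as passing $g$ through $\mathsf W(\theta)$ first, where $\theta=(\delta'-\delta)/(1-\delta)$. We call $\theta$ the *strength* of the attack.

Bob observes the first $m$ output symbols and announces $T=1$ (tampered) or $T=0$ (not tampered). He knows $\delta$, and he knows that $g$ is a PFSA. Unlike the receiver in [1], he has no list of candidate automata. He is also not told how many symbols were sent, since he could otherwise estimate $\delta'$ by counting. A detector is *valid* if, for every PFSA $g$, we have $\Pr(T=1)\to0$ as $m\to\infty$ when there is no attack.

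## IV. PFSA through deletion channel

In this section, the alphabet is arbitrary. We first describe the output source and then decide when it is a PFSA.

### A. Representation of the output

Given a representation, put
$$Q=\varepsilon(I-\delta A)^{-1},\qquad B_x=QA_x.\tag{4}$$
Part (a) below is [1, Theorem 1], stated for signed representations. The inversion in part (b) appears for transition matrices in [5].

**Lemma 1.** *Let $0\le\delta<1$.*

*(a) If $(\lambda,A_x,\gamma)$ represents a stationary source and $A$ has spectral radius at most one, then $(\lambda,B_x,\gamma)$ represents the output of $\mathsf W(\delta)$.*

*(b) If the first representation is minimal, so is the second. The map $g\mapsto g(\delta)$ is injective on generalized PFSAs.*

*(c) A generalized PFSA $g$ has order at most one if and only if $g(\delta)$ does.*

*Proof.* Let $j_i$ be the number of symbols deleted just before the $i$th surviving symbol. The output begins with $x_1\cdots x_m$ with probability
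$$\sum_{j_1,\dots,j_m\ge0}\varepsilon^m\delta^{j_1+\dots+j_m}\,\lambda A^{j_1}A_{x_1}\cdots A^{j_m}A_{x_m}\gamma=\lambda B_{x_1}\cdots B_{x_m}\gamma .$$
This proves (a).

From (4) we get $Q=\varepsilon I+\delta\sum_yB_y$, and so
$$A_x=\Big(\varepsilon I+\delta\sum_yB_y\Big)^{-1}B_x .$$
The inverse of a matrix is a polynomial in that matrix. Each $A_x$ therefore lies in the algebra generated by the $B_y$, which gives minimality. The same formula and the uniqueness in Proposition 1(a) give injectivity.

Part (c) follows from Proposition 1(b), since $\operatorname{rank}B_x=\operatorname{rank}A_x$. ∎

Applied to the matrices $\Gamma_x$ with $\delta>0$, formula (4) gives a strictly positive stochastic matrix $Q$. Hence $g(\delta)$ is a generalized PFSA. It gives positive probability to every word whose symbols occur in $g$.

### B. When the output is a PFSA

A PFSA can have infinite order. The next theorem shows that this cannot happen at the output of a deletion channel.

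**Theorem 1.** *Let $g$ be a generalized PFSA and $0<\delta<1$. Then $g(\delta)$ is a PFSA if and only if it has finite order.*

*Proof.* See Appendix A. ∎

This replaces a search over automata of all sizes by finitely many polynomial equations.

**Corollary 1.** *If $g$ has rank $d$, then either $\mathcal R(g)=(0,1)$ or $|\mathcal R(g)|\le(d-2)\binom d2$.*

*Proof.* If $d=1$, then $g$ is i.i.d. and $\mathcal R(g)=(0,1)$. Otherwise take a minimal representation and put $m=\binom d2$. By Theorem 1, Lemma 1 and Proposition 1,
$$\delta\in\mathcal R(g)\iff\Lambda^2B_w=0\ \text{ for all }|w|=m.\tag{5}$$
By Jacobi's identity for minors of an inverse, the entries of $\det(I-\delta A)\,\Lambda^2(I-\delta A)^{-1}$ are signed minors of $I-\delta A$ of size $d-2$. So after multiplication by the nonzero scalar $\varepsilon^{-2m}\det(I-\delta A)^m$, the entries of $\Lambda^2B_w$ are polynomials in $\delta$ of degree at most $(d-2)m$. Either all of them vanish identically, or $\mathcal R(g)$ lies in the zero set of a nonzero one. ∎

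## V. The uniqueness of class M2

The goal of this section is to show that, for $\mathcal X=\{0,1\}$, the first alternative of Corollary 1 holds only in M2. The proof rests on the condition
$$\lambda B_c\in\operatorname{row}(B_c^2)\qquad\text{for both }c=0\text{ and }c=1.\tag{6}$$
Section V-A shows that (6) fails when the output has finite order at least two. Sections V-B and V-C show that if $\mathcal R(g)=(0,1)$, then (6) holds for all but finitely many $\delta$.

### A. Chains of order at least two

**Lemma 2.** *Let $p$ be a binary stationary law of finite order $k\ge2$ that gives every word positive probability. Then its minimal representation $(\lambda,B_x,\gamma)$ violates (6).*

*Proof.* There is a word $w$ of length $k-1$ for which the two vectors
$$r_a=\big(p(aw0),\,p(aw1)\big),\qquad a\in\{0,1\},$$
are linearly independent. Otherwise the law of the next symbol would depend only on the last $k-1$ symbols. Since $k\ge2$, we can write $w=cv$ with $c$ a symbol. Define a linear map on row vectors by
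$$\Theta(y)=(yB_vB_0\gamma,\ yB_vB_1\gamma).$$
The word $cw$ has length $k$, so (1) gives, for every $u$,
$$\Theta(\lambda B_uB_c^2)=\big(p(ucw0),\,p(ucw1)\big)=\frac{p(ucw)}{p(cw)}\,r_c .$$
The rows $\lambda B_u$ span the whole space. Hence $\Theta$ maps $\operatorname{row}(B_c^2)$ into the line through $r_c$. By stationarity, however,
$$\Theta(\lambda B_c)=\big(p(w0),\,p(w1)\big)=r_0+r_1,$$
which is not on that line. ∎

### B. The limit $\delta\uparrow1$

In this subsection and the next, $g$ is a binary generalized PFSA of rank $d\ge2$, with minimal representation $(\lambda,A_x,\gamma)$. Both symbols occur, so $p_x=\lambda A_x\gamma>0$.

The space of row vectors splits as $\mathbb R\lambda\oplus\mathcal H$, where $\mathcal H=\{\zeta:\zeta\gamma=0\}$. By (2), both summands are invariant under $A$. The eigenvalue $1$ is simple, so $I-A$ is invertible on $\mathcal H$. We may therefore define
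$$Z=(I-A+\gamma\lambda)^{-1},\qquad C_x=A_x-\frac{(A_x\gamma)(\lambda A_x)}{p_x},\qquad N_x=C_xZ.\tag{7}$$
We have $\lambda C_x=0$, $C_x\gamma=0$ and $Z\gamma=\gamma$. Thus $C_x$ and $N_x$ annihilate $\lambda$, and their rows lie in $\mathcal H$.

**Lemma 3.** *If $\mathcal R(g)=(0,1)$, then $N_w=0$ for every word $w$ of length $m=\binom d2$.*

*Proof.* We have $\lambda Q=\lambda$. For $\zeta\in\mathcal H$ we have $\varepsilon^{-1}\zeta Q\to\zeta Z$ as $\delta\uparrow1$. Hence $\varepsilon^{-1}\Lambda^2Q$ converges to the operator $\Omega$ given by
$$(\lambda\wedge\zeta)\Omega=\lambda\wedge\zeta Z,\qquad(\zeta\wedge\zeta')\Omega=0\qquad(\zeta,\zeta'\in\mathcal H).$$
The vector $\zeta A_x-\zeta C_x$ is a multiple of $\lambda A_x$, and $\lambda A_x-p_x\lambda\in\mathcal H$. Therefore
$$(\lambda\wedge\zeta)\Lambda^2A_x=\lambda A_x\wedge\zeta C_x\ \in\ p_x\,\lambda\wedge\zeta C_x+\Lambda^2\mathcal H,$$
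and so
$$(\lambda\wedge\zeta)(\Lambda^2A_x)\,\Omega=p_x\,\lambda\wedge\zeta N_x.\tag{8}$$

By (5), the matrix $Q^{-1}B_wQ=A_{w_1}Q\cdots A_{w_m}Q$ has zero exterior square for every $\delta\in(0,1)$. Divide this exterior square by $\varepsilon^m$, let $\delta\uparrow1$, and apply (8) $m$ times. This yields
$$p_{w_1}\cdots p_{w_m}\;\lambda\wedge\zeta N_w=0\qquad\text{for all }\zeta\in\mathcal H .$$
Since $\zeta N_w\in\mathcal H$, it follows that $\zeta N_w=0$. Also $\lambda N_w=0$, so $N_w=0$. ∎

### C. From the limit back to a fixed $\delta$

**Lemma 4.** *If $N_w=0$ for all sufficiently long $w$, then (6) holds for all but finitely many $\delta\in(0,1)$.*

*Proof.* By symmetry we treat $c=0$. Note that $\lambda B_0=\lambda A_0$ and $\operatorname{row}(B_0^2)=\operatorname{row}(A_0QA_0)$.

If $N_0=0$, then $\operatorname{row}A_0$ is the line through $\lambda A_0$. Moreover $B_0^2\ne0$, because the output word $00$ has positive probability. The claim follows in this case.

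Suppose now that $N_0\neq0$. It suffices to find a row vector $\xi$ such that

1. $\xi A_0$ is a nonzero multiple of $\lambda A_0$, and
2. $\xi(I-\delta A)\in\operatorname{row}A_0$.

Indeed, if $\xi(I-\delta A)=zA_0$, then $zA_0QA_0=\varepsilon\,\xi A_0$.

Among the words $u$ that end in $0$ and satisfy $N_u\ne0$, choose a longest one. Let $\zeta_0$ be a nonzero row of $N_u$, so that $\zeta_0=yN_0$ for some $y$. Put $\zeta_j=\zeta_0N_1^j$, and let $r$ be the last index with $\zeta_r\neq0$. Each $\zeta_j$ lies in $\mathcal H$. The word $u1^j0$ is longer than $u$, so $\zeta_jN_0=0$. As $Z$ is invertible, we obtain
$$\zeta_jC_0=0\ \text{ for all }j,\qquad\zeta_rC_1=0.\tag{9}$$

Define $\alpha_j=\zeta_jA_0\gamma$. Since $\zeta_jA\gamma=0$ and there are only two symbols, $\zeta_jA_1\gamma=-\alpha_j$. We claim that $\alpha_r\ne0$. Otherwise (7) and (9) give $\zeta_rA_0=\zeta_rA_1=0$. Together with $\zeta_r\gamma=0$, this says that $\zeta_r$ annihilates every column $A_w\gamma$, contradicting minimality.

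Now set
$$\alpha=\sum_{j=0}^r(-\varepsilon)^j\alpha_j,\qquad\zeta=\sum_{j=0}^r(-\varepsilon)^j\zeta_j,\qquad\xi=\zeta+\frac{\alpha}{p_1}\lambda .$$
Then $\xi A_1\gamma=0$ and $\xi A_0\gamma=\alpha/p_1$. By (7) and (9),
$$\xi A_0=\frac{\alpha}{p_0p_1}\,\lambda A_0,\qquad\xi A_1=\zeta C_1 .$$
Since $\alpha$ is a nonzero polynomial in $\varepsilon$, property 1 holds for all but at most $r$ values of $\delta$.

For property 2, note that $\xi(I-A)=\zeta Z^{-1}$ and $\zeta(I+\varepsilon N_1)=\zeta_0$. Hence
$$\begin{aligned}\xi(I-\delta A)&=\xi(I-A)+\varepsilon\,\xi A_1+\varepsilon\,\xi A_0\\&=\zeta(I+\varepsilon N_1)Z^{-1}+\varepsilon\,\xi A_0\\&=yC_0+\varepsilon\,\xi A_0 .\end{aligned}$$
By (7), the rows of $C_0$ lie in $\operatorname{row}A_0$. This proves property 2. ∎

### D. The classification

**Theorem 2.** *Let $g$ be a binary generalized PFSA of rank $d$. If $g\in\mathrm{M2}$, then $\mathcal R(g)=(0,1)$. Otherwise*
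$$|\mathcal R(g)|\le(d-2)\binom d2 .$$

*Proof.* The first assertion follows from Lemma 1(c). By Corollary 1, it remains to show that $\mathcal R(g)=(0,1)$ implies $g\in\mathrm{M2}$. This is clear if $d=1$.

If $d\ge2$, Lemmas 3 and 4 provide a $\delta\in(0,1)$ at which (6) holds. The source $g(\delta)$ gives every word positive probability and has minimal representation $(\lambda,B_x,\gamma)$. It has finite order by Theorem 1. By Lemma 2 that order is at most one, and Lemma 1(c) gives $g\in\mathrm{M2}$. ∎

Closure under a single channel is already enough.

**Corollary 2.** *Fix $\delta\in(0,1)$. Every class of binary PFSAs that is closed under $g\mapsto g(\delta)$ is contained in M2.*

*Proof.* By (3), the return set of any member contains $1-(1-\delta)^j$ for all $j\ge1$. ∎

## VI. Beyond class M2

In this section, we show that the finite exceptional set and the binary alphabet in Theorem 2 are both necessary. We also give a large family with no exceptions.

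### A. Machines with a prescribed return set

**Theorem 3.** *For every finite set $\mathcal F\subset(0,1)$, there is a binary PFSA $g$ of rank $2|\mathcal F|+4$ with $\mathcal R(g)=\mathcal F$.*

*Proof.* See Appendix B. ∎

### B. Machines that never return

For each $k\ge2$, almost every binary chain of order $k$ has an empty return set.

**Proposition 2.** *Let $k\ge2$, and let $g$ be a binary PFSA whose state is the last $k$ symbols, with all $\mathsf P(s,x)\in(0,1)$. If $\mathsf P(0w,0)\ne\mathsf P(1w,0)$ for every $|w|=k-1$, then $\mathcal R(g)=\emptyset$.*

*Proof.* We have $\Gamma_c=PE_c$, where $E_c$ is the diagonal projection onto the states ending in $c$. The matrix $P$ consists of $2\times2$ blocks with rows $\{0w,1w\}$ and columns $\{w0,w1\}$. These blocks are invertible by hypothesis. So $P^{-1}$ exists, and its nonzero entries lie on reversed edges of the transition graph.

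Fix $c$, let $e=1-c$, and let $K$ be the principal submatrix of $P^{-1}$ on the states ending in $e$. The only cycle that stays among these states is the loop at $e^k$. Hence the only nonzero eigenvalue of $K$ is its diagonal entry at $e^k$. This entry is
$$\frac{1-\beta}{\alpha-\beta},\qquad\text{where }\alpha=\mathsf P(e^k,e),\quad\beta=\mathsf P(ce^{k-1},e).$$
It is either negative or greater than one. Thus $K-\delta I$ is invertible for every $\delta\in(0,1)$.

Now $B_c=QPE_c$ and $(QP)^{-1}=\varepsilon^{-1}(P^{-1}-\delta I)$. A column $z$ lying in both the kernel and the image of $B_c$ satisfies $E_cz=0$ and $E_e(P^{-1}-\delta I)z=0$. This forces $z=0$. So $0$ is at most a simple root of the minimal polynomial of $B_c$, and $B_c=f(B_c)B_c^2$ for some polynomial $f$.

By Proposition 1(a), this identity passes to the minimal representation of $g(\delta)$, where it gives (6). If $\delta\in\mathcal R(g)$, then Theorem 1, Lemma 2 and Lemma 1(c) show that $g$ has order at most one. But $g$ has order $k$. ∎

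*Remark 1.* The four-state machine in [1, Fig. 1] satisfies these hypotheses, since $.3\ne.8$ and $.6\ne.5$. Hence no PFSA of any size generates its output, for any $\delta\in(0,1)$.

### C. Closed classes on three symbols

Let $\mathcal X=\{0,1,2\}$, $k\ge1$ and $\rho\in(0,1)$. Let $c(z)=\sum_{j=0}^kc_jz^j$ be a polynomial whose partial sums $b_i=c_0+\dots+c_i$ all lie in $(0,1)$. The PFSA $g_{\rho,c}$ has states $0,\dots,k$. From state $i$ it emits

- the symbol $2$ with probability $\rho$, moving to state $\min(i+1,k)$;
- the symbol $0$ with probability $(1-\rho)b_i$, moving to state $0$;
- the symbol $1$ with probability $(1-\rho)(1-b_i)$, moving to state $0$.

The last $k$ symbols determine the state. If $c_k\ne0$, the contexts $02^{k-1}$ and $2^k$ predict differently, so the order is exactly $k$.

**Theorem 4.** *For every $\delta\in(0,1)$, we have $g_{\rho,c}(\delta)=g_{\rho,\tilde c}$, where $\tilde c(z)=c(\delta\rho+\varepsilon z)$.*

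*Proof.* Encode a row vector by its tail sums. Let $y_j$ be its total mass on the states $j,\dots,k$, and put $Y=\sum_jy_jz^j$, taken modulo $z^{k+1}$. Write $\langle c,Y\rangle=\sum_jc_jy_j$. Then
$$Y\Gamma_2=\rho(y_0+zY),\qquad Y\Gamma_0=(1-\rho)\langle c,Y\rangle,\qquad Y\Gamma_1=(1-\rho)\big(y_0-\langle c,Y\rangle\big).$$
Adding these gives $YP=y_0+\rho zY$, and therefore $YQ=(\varepsilon Y+\delta y_0)/(1-\delta\rho z)$. Consider
$$Y_i=\sum_{l=0}^i\frac{(\varepsilon z)^l}{(1-\delta\rho z)^{l+1}},\qquad0\le i\le k .$$
These vectors have total mass one. They form a basis, since the $l$th summand has lowest term $\varepsilon^lz^l$. With $\tilde b_i=\langle c,Y_i\rangle$, substitution gives
$$Y_i\Gamma_2Q=\rho\,Y_{\min(i+1,k)},\qquad Y_i\Gamma_0Q=(1-\rho)\tilde b_i\,Y_0,\qquad Y_i\Gamma_1Q=(1-\rho)(1-\tilde b_i)\,Y_0 .$$
The vector $Y_0$ is a row of $Q$, so the first identity shows that every $Y_i$ is a probability vector. Hence $\tilde b_i$ is an average of the $b_j$ and lies in $(0,1)$.

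Since $\pi Q=\pi$ and $Q\mathbf 1=\mathbf 1$, the triple $(\pi,\Gamma_xQ,\mathbf 1)$ represents the output. In the basis $(Y_i)$, its matrices are those of the same machine with parameters $\tilde b_i$, and its final vector is all ones. The vector $\pi$ is invariant and has mass one, so it becomes the stationary distribution of that machine.

Finally, expanding the $l$th summand gives
$$\tilde c_l=\sum_{j\ge l}c_j\binom jl\varepsilon^l(\delta\rho)^{j-l},$$
which is the coefficient of $z^l$ in $c(\delta\rho+\varepsilon z)$. ∎

*Remark 2.* This class has $k+2$ free parameters. The closed forms of [1] for entropy rate and KL divergence apply to it at every deletion probability.

## VII. Tamper detecting without a list of automata

We now return to the model of Section III, over any finite alphabet.

**Theorem 5.** *Fix the nominal deletion probability $\delta\in[0,1)$.*

*(a) If $g$ is a PFSA and the attack has strength $\theta\in\mathcal R(g)$, then $\Pr(T=1)\to0$ for every valid detector.*

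*(b) There is a single valid detector with $\Pr(T=1)\to1$ for every PFSA $g$ and every strength $\theta\in(0,1)\setminus\mathcal R(g)$.*

*Proof.* See Appendix C. ∎

For a machine in M2, every attack is thus invisible, so the list of automata given to the receiver in [1] cannot be dispensed with. For any other binary PFSA with $n$ states, Theorem 2 shows that at most $(n-2)\binom n2$ strengths escape detection. For the machines of Proposition 2, none does.

## VIII. Conclusion and future work

We showed that M2 contains every class of binary PFSAs closed under deletion. Every other binary source returns to the PFSAs only finitely often, and every finite return set occurs. A third symbol allows closed classes of every order. The following questions remain open.

- The largest finite return set of a binary source of rank at most $d\ge4$ has size between $\lfloor d/2\rfloor-2$ and $(d-2)\binom d2$. We do not know its true growth.
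- We have no classification of the sources with $\mathcal R(g)=(0,1)$ on three or more symbols.
- The detector of Theorem 5 is asymptotic, and we make no claim about its running time or its error at a fixed length.

## References

[1] S. Asoodeh, Y. Huang, and I. Chattopadhyay, "A tamper-free semi-universal communication system for deletion channels," arXiv:1804.03707, 2018.

[2] S. Diggavi and M. Grossglauser, "On information transmission over a finite buffer channel," *IEEE Trans. Inf. Theory*, vol. 52, 2006.

[3] A. Aghajan and T. M. Duman, "Lower bounds on deletion channel capacity in the high-deletion regime via channel composition," arXiv:2611.36585, 2026.

[4] D. Papailiopoulos, "Binary deletion channel capacity to within one hundredth of a bit," arXiv:2609.19412, 2026.

[5] B. Perets, M. Kozdoba, and S. Mannor, "Learning hidden Markov models when the locations of missing observations are unknown," in *Proc. ICML*, 2023.

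[6] G. E. Henter and W. B. Kleijn, "Picking up the pieces: Causal states in noisy data, and how to recover them," *Pattern Recognit. Lett.*, vol. 34, 2013.

[7] P. W. Holland, "Some properties of an algebraic representation of stochastic processes," *Ann. Math. Statist.*, vol. 39, 1968.

[8] M.-P. Béal, E. Gilburg, V. Jugé, J. Mairesse, and D. Perrin, "Sofic measures," arXiv:2604.11212, version of October 2026.

[9] J. Berstel and C. Reutenauer, *Noncommutative Rational Series with Applications*. Cambridge Univ. Press, 2011.

[10] G. Birkhoff, "Extensions of Jentzsch's theorem," *Trans. Amer. Math. Soc.*, vol. 85, 1957.

[11] D. Blackwell and L. Dubins, "Merging of opinions with increasing information," *Ann. Math. Statist.*, vol. 33, 1962.

[12] N. F. Travers and J. P. Crutchfield, "Equivalence of history and generator ε-machines," arXiv:1111.4500, 2011.

[13] T. M. Cover, "On determining the irrationality of the mean of a random variable," *Ann. Statist.*, vol. 1, 1973.

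[14] A. Dembo and Y. Peres, "A topological criterion for hypothesis testing," *Ann. Statist.*, vol. 22, 1994.

## Appendix

### A. Proof for Theorem 1

A generalized PFSA of finite order is a PFSA, so only the converse needs proof. Discard the symbols that never occur. Let $p$ be the law of $g(\delta)$ and let $Q=\varepsilon(I-\delta P)^{-1}$, which is strictly positive. For a probability vector $y$ on the states of $g$, define
$$p_y(w)=yQ\Gamma_{w_1}\cdots Q\Gamma_{w_m}\mathbf 1>0 .$$
Let $\mathcal K$ be the set of all the laws $p_y$. It contains $p$ and is compact under pointwise convergence. It is also closed under the conditioning $q\mapsto q(\cdot\mid w)=q(w\,\cdot)/q(w)$.

*Step 1: the laws in $\mathcal K$ forget their starting point.* Hilbert's projective distance between positive vectors is
$$\mathsf h(z,z')=\max_{i,j}\log\frac{z_iz'_j}{z'_iz_j}.$$
By Birkhoff's theorem [10], multiplication by a strictly positive rectangular matrix contracts $\mathsf h$ by a factor less than one. Each row of $\Gamma_xQ$ is either zero or strictly positive, and some row is nonzero. Dropping coordinates does not increase $\mathsf h$. So all the maps $z\mapsto z\Gamma_xQ$ contract $\mathsf h$ by a common factor $\kappa<1$. The vectors $yQ$ form a set of finite diameter $L$.

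Put $z=yQ\Gamma_{w_1}Q\cdots\Gamma_{w_m}Q$. Then $p_y(v\mid w)=zf_v/z\mathbf 1$, where the nonnegative column $f_v$ depends only on $v$. Consequently
$$\left|\log\frac{q(v\mid w)}{q'(v\mid w)}\right|\le L\kappa^{|w|}\qquad\text{for all }q,q'\in\mathcal K\text{ and all }v,w.\tag{10}$$

*Step 2: the states of any PFSA for $p$ have their laws in $\mathcal K$.* This is a merging argument in the manner of [11]; compare the equivalence theorem of [12]. Suppose a PFSA generates $p$, and let $q_s$ be the law it generates from state $s$. Then $p=\sum_s\omega_sq_s$ with all $\omega_s>0$. Also $q_s(\cdot\mid w)=q_{\mathsf T(s,w)}$ whenever $q_s(w)>0$.

Fix $s$. Under $p$, the ratio $M_m=q_s(X_1\cdots X_m)/p(X_1\cdots X_m)$ is a martingale bounded by $1/\omega_s$, so it converges in $L^1$. Therefore
$$\sum_{|w|=m,\ q_s(w)>0}q_s(w)\sum_{|v|=m}\big|q_{\mathsf T(s,w)}(v)-p(v\mid w)\big|=\mathbb E|M_{2m}-M_m|\longrightarrow0 .$$
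We can thus choose words $w^{(m)}$ for which the inner sum tends to zero. Along a subsequence, $\mathsf T(s,w^{(m)})$ equals a fixed state $t$. Then $q_t$ is a pointwise limit of the laws $p(\cdot\mid w^{(m)})\in\mathcal K$, so $q_t\in\mathcal K$. Every state can be reached from $t$, and $\mathcal K$ is closed under conditioning. Hence every $q_s$ lies in $\mathcal K$.

*Step 3: the order is finite.* For every $w$, the laws $q_s(\cdot\mid w)$ belong to the finite set of state laws. By (10), they are uniformly close to one another when $w$ is long. So there is a $k$ such that, for each $|w|=k$, they all equal one law $r_w$. Then
$$p(uwv)=\sum_s\omega_s\,q_s(u)\,q_{\mathsf T(s,u)}(w)\,r_w(v)=p(uw)\,r_w(v)$$
for all $u$ and $v$, which gives (1). ∎

### B. Proof for Theorem 3

Put $D=|\mathcal F|+2$ and
$$a(t)=t(t-1)\prod_{f\in\mathcal F}(t-f)=\sum_{i=1}^Da_it^i .$$
For a small $\tau>0$, consider the weighted graph on the $2D$ vertices $o,U_1,\dots,U_D,V_1,\dots,V_{D-1}$, where we also write $U_0=V_0=o$. Its edges are as follows.

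| Edge | Label | Weight |
|---|---|---|
| two loops at $o$ | $0$ and $1$ | $1/2$ each |
| $U_{i-1}\to U_i$, for $1\le i\le D$ | $1$ | $\tau$ |
| $V_j\to V_{j-1}$, for $1\le j<D$ | $0$ | $\tau$ |
| $U_i\to V_{j-1}$, for $1\le i,j\le D$ | $0$ | $a_ia_j\tau^{2D+1-i-j}$ |

Let $A_x$ be the weight matrix of the edges labelled $x$. Some weights are negative. Every cycle passes through $o$. Apart from the loops, the simple cycles carry the labels $1^i0^j$ and have weights $\tau^{2D}a_ia_j$. Hence
$$\Delta(s,t):=\det(I-sA_0-tA_1)=1-\frac s2-\frac t2-\tau^{2D}a(s)a(t).$$

*Step 1: the matrices define a source.* As $\tau\to0$, each $A_x$ tends to one half of the matrix unit at $(o,o)$. Since $\Delta(1,1)=0$, the number $1$ is an eigenvalue of $A$. For small $\tau$ it is simple, and the other eigenvalues are near zero. Its left and right eigenvectors $\lambda$ and $\gamma$ can be chosen with $\lambda\gamma=1$ and tending to the unit vector at $o$.

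Consider the cone of row vectors $y$ with $y_o>\sum_{i\ne o}|y_i|$. For small $\tau$, this cone contains $\lambda$, is preserved by $A_0$ and $A_1$, and satisfies $y\gamma>0$ throughout. Fix such a $\tau$. Then $p(w)=\lambda A_w\gamma$ is positive for all $w$. It is a stationary law because (2) holds, and Lemma 1(a) applies to it.

*Step 2: two identities valid for all $\delta\in[0,1)$.* From (4) we have $QA_1=\varepsilon A_1+\delta AQA_1$. For $j\ge1$, the only edge leaving $V_j$ has label $0$. So row $V_j$ of $QA_1$ is $\delta\tau$ times row $V_{j-1}$. Every edge labelled $0$ ends in some $V_j$ with $j\ge0$. Thus all rows of $A_0QA_1$ are multiples of one vector, and
$$\operatorname{rank}(B_0B_1)\le1.\tag{11}$$
Since $\Delta$ is symmetric, we also have, for both symbols $x$,
$$\det(I-zB_x)=\frac{\Delta(\delta+\varepsilon z,\ \delta)}{\Delta(\delta,\delta)}.\tag{12}$$

*Step 3: the source is a PFSA $g$ with $\mathcal F\subseteq\mathcal R(g)$.* Let $\delta\in\mathcal F\cup\{0\}$. Then $a(\delta)=0$, so (12) has degree one in $z$. Each $B_x$ therefore has exactly one nonzero eigenvalue, counted with multiplicity, and $B_x^{2D}$ has rank one.

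Every word of length $4D$ contains $01$, $0^{2D}$ or $1^{2D}$. With (11), this gives $\operatorname{rank}B_w\le1$ for all $|w|=4D$. So the output has finite order. The case $\delta=0$, together with positivity of $p$, shows that $p$ is the law of a PFSA $g$. The other cases give $\mathcal F\subseteq\mathcal R(g)$.

*Step 4: the representation is minimal.* Bring it to the block triangular form of Proposition 1(a). The matrix $A_0A_1$ has rank at most one by (11), and it is nonzero in the minimal block because $p(01)>0$. Hence $A_0'A_1'=0$ in any other diagonal block $(A_0',A_1')$. Such a block contributes to $\Delta$ the factor
$$\det(I-sA_0'-tA_1')=\det(I-sA_0')\det(I-tA_1').$$
But $\Delta(s,0)=1-s/2$ and $\Delta(s,1)=(1-s)/2$ are coprime. So $\Delta$ has no nonconstant factor in $s$ alone, and by symmetry none in $t$ alone. Thus $\Delta$ is the determinant of the minimal block. Its total degree is $2D$, so that block has size $2D=2|\mathcal F|+4$.

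*Step 5: there are no other returns.* If $\delta\in(0,1)\setminus\mathcal F$, then $a(\delta)\ne0$ and (12) has degree $D\ge2$. Every power of $B_0$ then has rank at least two. By Lemma 1(b) and Proposition 1(b), $g(\delta)$ has infinite order. Theorem 1 gives $\delta\notin\mathcal R(g)$. ∎

### C. Proof for Theorem 5

For (a), equation (3) shows that the tampered output has exactly the law of the untampered output of the PFSA $g(\theta)$. A valid detector accepts the latter with probability tending to one.

For (b), we use the enumeration method of Cover [13] and of Dembo and Peres [14]. Measure the distance between functions on words by
$$\|p-q\|=\sum_{|w|\ge1}(2|\mathcal X|)^{-|w|}\,|p(w)-q(w)| .$$
Consider the two sets of laws
$$\mathcal L_0=\{g(\delta):g\text{ a PFSA}\},\qquad\mathcal L_1=\{g(\theta)(\delta):g\text{ a PFSA},\ \theta\in(0,1)\setminus\mathcal R(g)\}.$$
They are disjoint by the injectivity in Lemma 1(b).

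We next check that each is a countable union of compact sets. There are countably many labelled transition graphs. The PFSAs whose positive edges form a given graph on $n$ states are parametrized by a product $\mathcal U$ of open simplices. The output law depends continuously on these parameters and on the deletion probability. This settles $\mathcal L_0$.

By Theorem 1 and Proposition 1(c), $\theta\in\mathcal R(g)$ if and only if $g(\theta)$ satisfies (1) with $k=\binom n2$. This is a closed condition. The pairs $(g,\theta)$ violating it form an open subset of $\mathcal U\times(0,1)$, which is a countable union of compact sets. This settles $\mathcal L_1$.

List all these compact sets of laws as $\mathcal C_1,\mathcal C_2,\dots$, and label each by $0$ or $1$ according as it lies in $\mathcal L_0$ or $\mathcal L_1$. Let $\hat p_m(w)$ be the number of occurrences of $w$ in the first $m$ output symbols, divided by $m$. Bob announces the label of the first $\mathcal C_i$ within distance $m^{-1/4}$ of $\hat p_m$. If there is none, he announces $T=1$.

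Let $p\in\mathcal L_0\cup\mathcal L_1$ be the true output law. It is generated by nonnegative matrices $B_x$ whose sum $B$ is stochastic and irreducible, with stationary vector $\pi$. The indicators of occurrences of $w$ at two positions a distance $j\ge|w|$ apart have covariance
$$\pi B_w\big(B^{j-|w|}-\mathbf 1\pi\big)B_w\mathbf 1 .$$
For an irreducible stochastic matrix, the partial sums of $\sum_j(B^j-\mathbf 1\pi)$ are bounded. Hence $\hat p_m(w)$ has variance $O(|w|/m)$ uniformly in $w$, and its bias is at most $|w|/m$. Summing over $w$ gives $\mathbb E\|\hat p_m-p\|=O(m^{-1/2})$. By Markov's inequality, $\|\hat p_m-p\|\le m^{-1/4}$ with probability tending to one.

Let $\mathcal C_i$ be the first listed set that contains $p$. The finitely many earlier sets are compact, so they lie at positive distance from $p$. Bob therefore selects $\mathcal C_i$, and announces the correct label, with probability tending to one. ∎
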